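# Sharp Limits on the Propellant and Radiative Heat Saved by Skipping Aerocapture in a Thin Atmosphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Zucchelli and Mooij showed, in a simplified model, that lift up–lift down aerocapture minimizes radiative heat load as well as propellant. Their analysis excludes trajectories that skip out and re-enter. This paper determines how much such trajectories can gain at a spherical, nonrotating planet, with ideal bank control and no intermediate burns. In any atmosphere, the periapsis rises by at most $(L/D)^2/4$ times the dissipated energy height. Sharp limits are obtained for an exponential atmosphere as the ratio $H/R$ of scale height to radius tends to zero at constant $L/D$. The periapsis can then be raised by an explicit multiple of $(L/D)\sqrt{RH}$ and no more, whereas a single pass gains $o(\sqrt{RH})$. For a heat flux $\rho^mF(V)$ with $m>1$ and arrival below escape speed, the least heat load is of exact order $\sqrt{H/R}$, in units in which every single pass incurs at least a constant. For faster arrivals, only the heat incurred above escape speed remains. One family of trajectories attains both limits, at the price of unbounded growth in the number of passes and the convective heat load.

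## Nomenclature

| Symbol | Meaning |
|---|---|
| $D$, $\lambda$ | drag acceleration, lift-to-drag ratio |
| $E$, $h$ | specific energy and angular momentum |
| $e$, $f$ | osculating eccentricity and true anomaly |
| $H$, $R$, $\varepsilon$ | scale height, reference radius, $H/R$ |
| $N$, $Q$ | number of passes, radiative heat load |
| $r_p$, $r_a$, $r^\star$ | osculating periapsis and apoapsis radii, target radius |
| $u$ | cosine of the bank angle |
| $V$, $\gamma$, $w$ | speed, flight-path angle, radial velocity |
| $\alpha$, $K$ | $1+2E$ and $(1+\alpha)/\alpha$, nondimensional |
| $\eta$, $\xi$ | nondimensional density at $r$ and at $r_p$ |

Subscripts $0$ and $f$ denote initial and final values.

## I. Introduction

Aerocapture [1] replaces most of an orbit insertion burn with a flight through the atmosphere. Two costs remain: the burn that raises the periapsis afterwards, and the heat shield. For a vehicle steered by its bank angle, the standard minimum propellant profile is full lift up followed by full lift down [2, 3]. Zucchelli and Mooij [4] showed, under simplifying assumptions, that this profile also minimizes the radiative heat load when the flux is superlinear in density. Their appendix sets aside trajectories that leave the atmosphere and enter it again. Such trajectories need no additional burns, so it is natural to ask how far they improve on the single-pass optimum.

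Multiple passes are known to reduce heating rates. Braun and Suit [5] compared multiple-pass trajectories with and without thrust, and Rao et al. [6] optimized multiple-pass transfers numerically. The closest problem is that of Feng et al. [7], who optimize the bank angle over several passes with only deorbit and insertion impulses. These studies compute trajectories with a prescribed number of passes and do not give bounds valid for every number. On the analytical side, orbit contraction under drag is classical [8], and Cook [9] studied the perturbation due to lift, including lift that changes sign at perigee. The per-revolution calculation in Lemma 1 is of that classical kind. The scaled equations and periapsis parameter in Sec. IV are versions of Chapman's [10].

With apoapsis burns, a captured vehicle could make its passes as shallow as desired. Without them, each pass inherits its depth from the previous one. Lift can raise the periapsis, but only while energy is being spent, and more slowly as the air thins. Reversing the lift at each periapsis initially makes the peak density of the $n$th pass decay like $1/n$. The heat load then behaves like $\sum n^{-m}$, which converges precisely in the superlinear case identified in Ref. [4].

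For a nonrotating planet and no intermediate burns, this paper contributes:

- A lower bound on propellant for any atmosphere, and an asymptotically sharp closed-form bound for a thin exponential atmosphere.
- An asymptotically sharp lower bound on radiative heat load in the thin atmosphere, valid for any number of passes.
- A bank angle law, with instantaneous switches, that attains both sharp bounds at once.

Section II gives the dynamics. Sections III and IV prove the propellant and heat bounds, and Sec. V constructs the trajectories that attain them. Section VI compares the results with a single pass, and Sec. VII concludes.

## II. Flight Dynamics with Skipping

### A. Motion of the Periapsis

The longitudinal motion about a spherical, nonrotating planet obeys

$$
\dot r=V\sin\gamma,\qquad \dot V=-D-\frac{\mu}{r^2}\sin\gamma,\qquad V\dot\gamma=\lambda uD+\Big(\frac{V^2}{r}-\frac{\mu}{r^2}\Big)\cos\gamma, \tag{1}
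$$

with $D\ge0$, constant $\lambda>0$, $|\gamma|<\pi/2$, and measurable $u\in[-1,1]$. In units with $\mu=1$, the osculating conic satisfies

$$
e=1+2Er_p,\qquad hw=e\sin f,\qquad r-r_p=\frac{re(1-\cos f)}{1+e}, \tag{2}
$$

$$
r^2w^2=2(r-r_p)\,[1+E(r+r_p)]. \tag{3}
$$

Equation (1) gives $\dot E=-DV$ and $\dot h=-(D/V)(h+\lambda urw)$. Differentiating $h^2=2Er_p^2+2r_p$ gives $e\dot r_p=h\dot h-r_p^2\dot E$. Since $h^2-r_p^2V^2=2r_p(r-r_p)/r$, it follows that for $e>0$

$$
\dot r_p=-\frac DV\Big[\lambda ur\sin f+\frac{2r_p(1-\cos f)}{1+e}\Big]. \tag{4}
$$

If the flight ends at an apoapsis of radius $r^\star$, circularization costs

$$
\Delta V=\sqrt{\frac{\mu}{r^\star}}\left(1-\sqrt{\frac{2r_{p,f}}{r_{p,f}+r^\star}}\right). \tag{5}
$$

An upper bound on $r_{p,f}$ is therefore a lower bound on propellant.

### B. Thin-Atmosphere Model

All results except Theorem 1 use the following assumptions.

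1. **Atmosphere.** The density is exponential, and $D=\rho V^2/(2\beta)$ with constant $\beta$. The radius $R$ is defined by $\lambda\rho(R)R=2\beta$. In units with $R=\mu=1$,
$$D=\eta V^2/\lambda,\qquad \eta=\exp[-(r-1)/\varepsilon].$$
The density vanishes above an interface at $r=1+\delta$, where $\delta\to0$ and $\delta/\sqrt\varepsilon\to\infty$ as $\varepsilon\to0$.

2. **Heating.** $Q=\int\eta^mF(V)\,dt$, where $m>1$ and $F$ is continuous and positive.

3. **Entry.** Let
$$\alpha=1+2E,\qquad K=\frac{1+\alpha}{\alpha},\qquad \xi=\exp[-(r_p-1)/\varepsilon],\qquad x=K\xi .$$
Circular and escape speed at $r=1$ correspond to $\alpha=0$ and $\alpha=1$. The vehicle starts at the interface, descending, with $\alpha_0>0$ and $x_0>\exp(-1)$. The latter value is the limiting overshoot boundary of the single-pass corridor.

4. **Target.** The radius $r^\star$ may depend on $\varepsilon$, with $\liminf(r^\star-1)/\sqrt\varepsilon>0$ and
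$$\frac{r^\star-1}{r^\star+1}\to e^\star<e_c:=\min(\alpha_0,1).$$

A trajectory is *admissible* if it ends at the apoapsis of its osculating conic with $r^\star\le r_a\le r^\star+\varepsilon^2$. This tolerance is about 8 m at Earth and changes Eq. (5) by $O(\varepsilon^2)$. No minimum altitude is imposed.

The *number of passes* is the number of local maxima of $r$ at or above $r^\star$, counting the final point. The maneuver of Ref. [4] has one pass. A *dip* is a maximal time interval spent in the atmosphere. Since $r_{p,f}\le1+\delta$, every admissible trajectory has $\alpha_f\le e^\star+o(1)$.

Limits are taken as $\varepsilon\to0$ with $\lambda,m,F,\alpha_0,x_0$ fixed. Estimates are uniform over controls, and $c,C$ denote positive constants independent of $\varepsilon$.

## III. Minimum Propellant Aerocapture with Skipping

### A. Arbitrary Atmosphere

**Theorem 1.** *Every solution of Eq. (1), for any locally bounded drag history, satisfies almost everywhere*

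$$\dot r_p\le\frac{\lambda^2r^2}{4\mu}\,(-\dot E).$$

*Hence, if gravity is at least $g_{\min}$ wherever drag acts, then for any number of passes*

$$r_{p,f}-r_{p,0}\le\frac{\lambda^2}{4}\,\frac{E_0-E_f}{g_{\min}}. \tag{6}$$

*Proof.* Take $\mu=1$. From $r_p(1+e)V^2=1+e^2+2e\cos f$,

$$\frac{2r_pV^2}{1+e}-(1+\cos f)=\Big(\frac{1-e}{1+e}\Big)^2(1-\cos f)\ge0 .$$

The second term in the bracket of Eq. (4) is therefore at least $\sin^2f/V^2$, and

$$\dot r_p\le\frac DV\Big(\lambda r|\sin f|-\frac{\sin^2f}{V^2}\Big)\le\frac{\lambda^2r^2}{4}DV .$$

On the set where $e=0$, one has $r_p=-1/(2E)$, so $\dot r_p\le0$ almost everywhere on that set. ∎

The constant in the pointwise inequality cannot be lowered. For $\lambda\le1$, equality holds at $e=1$, $|\sin f|=\lambda$, $u=-\operatorname{sgn}\gamma$.

### B. Thin Exponential Atmosphere

A thin atmosphere confines the drag to small $|f|$, which leads to a stronger bound. Define

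$$
A=\lambda\sqrt{\frac2\pi}\left(\operatorname{arsinh}\sqrt{e_c}-\operatorname{arsinh}\sqrt{e^\star}\right),\qquad
P_N=\min\{r^\star,\ 1+A\sqrt\varepsilon,\ 1+\varepsilon\ln N\}. \tag{7}
$$

The budget $N$ may depend on $\varepsilon$ and may be infinite.

**Theorem 2.** *Under Assumptions 1–4, every admissible trajectory with at most $N$ passes has $r_{p,f}\le P_N+o(\sqrt\varepsilon)$.*

The proof uses only the part of the flight with a high periapsis. Let $\ell=\varepsilon^{2/3}$, and call the interval between consecutive apsides a *leg*.

**Lemma 1.** *Suppose that at some instant $\xi\le\varepsilon^3$, $r_p\le1+\delta/2$ and $e\ge\ell/2$. Let $b=e/[(1+e)\varepsilon]$. Until the next apsis, $f$ increases and $E,e,r_p$ change by $O(\xi)$. On a complete leg starting at that instant,*

$$-\Delta e=(1+o(1))\,\frac{1+e}{\lambda}\,\xi\sqrt{\frac{2\pi}{b}}, \tag{8}$$

$$\Delta r_p\le(1+o(1))\,\lambda\sqrt{\frac{2\varepsilon}{\pi}}\,\big(-\Delta\operatorname{arsinh}\sqrt e\big). \tag{9}$$

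*Equality holds in Eq. (9) for $u=-\operatorname{sgn}\gamma$.*

*Proof.* The elements are constant outside the atmosphere. Inside it, as long as $\xi$ and $e$ stay within a factor of two of their starting values, $r=1+o(1)$ and $V^2=1+e+o(1)$. Gauss's equation for the true anomaly [11] gives $\dot f=h/r^2+O(\eta/e)=\sqrt{1+e}+o(1)$. With Eq. (4),

$$
\frac{d\alpha}{df}=-(1+o(1))\frac{2(1+e)}{\lambda}\eta,\qquad
\frac{dr_p}{df}=-(1+o(1))\,\eta u\sin f+O\big(\eta(1-\cos f)\big).
$$

Because $\eta\le\xi$, the elements change by $O(\xi)$. Thus $\xi$ and $e$ stay constant up to a factor $1+o(1)$, and these estimates hold until the next apsis.

By Eq. (2), $\eta=\xi\exp[-rb(1-\cos f)]$ in the atmosphere, which includes all $f$ with $b(1-\cos f)\le\delta/(4\varepsilon)$. Both $b$ and $\delta/\varepsilon$ tend to infinity uniformly. Laplace's method then gives, over a leg,

$$
\int\eta\,df\sim\xi\sqrt{\frac{\pi}{2b}},\qquad \int\eta|\sin f|\,df\sim\frac\xi b,\qquad \int\eta(1-\cos f)\,df=O(\xi b^{-3/2}).
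$$

Hence $|\Delta r_p|\le(1+o(1))\xi/b$, and $\Delta r_p\sim\xi/b$ for $u=-\operatorname{sgn}\gamma$. In particular $\Delta r_p=o(|\Delta\alpha|)$, so $\Delta e\sim\Delta\alpha$ by Eq. (2). This is Eq. (8). Equation (9) follows from $d\operatorname{arsinh}\sqrt e=de/(2\sqrt{e(1+e)})$. ∎

*Proof of Theorem 2.* Clearly $r_{p,f}\le r^\star+\varepsilon^2$. Let $\bar r=\min\{r_{p,f}-\ell,\ 1+\delta/2\}$. If $\bar r\le1+3\varepsilon\ln(1/\varepsilon)$, there is nothing to prove. Otherwise, let $t_2$ be the first time at which $r_p=\bar r$, and $t_1$ the last earlier time at which $\xi=\varepsilon^3$.

On $[t_1,t_2]$ one has $E\ge E_f$. Whenever the conic is elliptic, therefore,

$$r_a\ge r_{a,f}+r_{p,f}-r_p\ge r^\star+\ell,\qquad r_a-r_p\ge2\ell .$$

Thus $e\ge\ell/2$ and $e\ge e^\star-o(1)$ throughout, and Lemma 1 applies.

The interval consists of consecutive complete legs and at most two partial legs. The partial legs change $r_p$ by $O(\varepsilon^3)$. On a complete leg $e\le e_c+o(1)$, since the leg contains an apoapsis and $\alpha\le\alpha_0$. Summing Eq. (9) gives $\bar r\le1+(A+o(1))\sqrt\varepsilon$. Because $\delta/\sqrt\varepsilon\to\infty$, this also shows that $\bar r=r_{p,f}-\ell$.

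Every apoapsis in $[t_1,t_2]$ lies above $r^\star$, so there are at most $2N+2$ complete or partial legs. Each changes $r_p$ by $O(\xi)$, and hence $1/\xi$ by $O(1/\varepsilon)$. Consequently $1/\xi(t_2)\le\varepsilon^{-3}+CN/\varepsilon$, which gives $\bar r\le1+\varepsilon\ln N+o(\sqrt\varepsilon)$. ∎

## IV. Minimum Radiative Heat Load Aerocapture with Skipping

Two quantities enter the heat bound. The first is the heat load along the lift down equilibrium glide $\eta=1/K$:

$$
I(\alpha_1,\alpha_2)=\frac\lambda2\int_{\alpha_1}^{\alpha_2}K(\alpha)^{1-m}\,\frac{F(\sqrt{1+\alpha})}{(1+\alpha)^{3/2}}\,d\alpha . \tag{10}
$$

The second describes a sequence of lift up–lift down dips. For $0<z\le x$, let

$$Y\exp Y=x,\qquad \bar y=\tfrac12\ln\frac xz,\qquad U(y)=\ln\frac xy-y,\qquad G(y)=\ln\frac zy+y .$$

If $\bar y\le Y$ and $G>0$ on $(0,\bar y)$, set

$$
q(x,z)=\left(\int_0^Y+\int_{\bar y}^Y\right)\frac{y^{m-1}\,dy}{\sqrt{2U(y)}}+\int_0^{\bar y}\frac{y^{m-1}\,dy}{\sqrt{2G(y)}}, \tag{11}
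$$

and otherwise set $q=\infty$. Finally, let

$$
\Phi(x_0)=\inf_{x_0\ge x_1\ge\cdots>0}\ \sum_{n\ge0}q(x_n,x_{n+1}),\qquad
B=\frac{F(\sqrt{1+\alpha_0})}{K(\alpha_0)^m\sqrt{\alpha_0}} . \tag{12}
$$

The Appendix shows that $0<\Phi<\infty$.

**Theorem 3.** *Under Assumptions 1–4, admissible trajectories satisfy the following bounds.*

*(a) If $\alpha_0\ge1$, then $Q\ge I(1,\alpha_0)-o(1)$ for any number of passes.*

*(b) If $\alpha_0<1$, then $Q\ge(B\Phi(x_0)-o(1))\sqrt\varepsilon$ for any number of passes.*

*(c) With at most $N$ passes, $Q\ge c(1+N\sqrt\varepsilon)^{1-m}$. If $N\sqrt\varepsilon\to0$, then $Q\ge I(e^\star,\alpha_0)-o(1)$.*

### A. Energy Lost in Thin Air

Fix $\alpha_1>e^\star$, and consider atmospheric flight with $\alpha\ge\alpha_1$. There $V\ge1$, so $|\dot\eta|\le\lambda|\dot E|/\varepsilon$ and $\eta=O(1/\varepsilon)$. It follows that $r=1+o(1)$ and $V^2=1+\alpha+o(1)$. Equation (1) also gives

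$$
\dot w=u\eta V^2\cos\gamma-\frac{\eta Vw}{\lambda}+\frac{V^2-w^2}{r}-\frac1{r^2}. \tag{13}
$$

Fix $\theta\in(0,1)$ and let $\eta_1\le\theta/K(\alpha_1)$. A *thin arc* is a maximal interval within a dip on which $\alpha\ge\alpha_1$ and $\eta<\eta_1$.

**Lemma 2.** *Once a thin arc stops descending, it climbs until it reaches the interface or $\alpha=\alpha_1$. A dip therefore contains at most two thin arcs. If $\eta_b$ is the supremum of $\eta$ on a thin arc, then*

$$\int\eta^j\,dt\le C\sqrt\varepsilon\,\eta_b^j\qquad(j=1,m),$$

*with $C$ independent of $\eta_1$.*

*Proof.* On a thin arc, Eq. (13) gives $\dot w\ge(1-\theta)\alpha_1-C|w|-o(1)$. Thus $\dot w\ge c$ whenever $|w|\le c$, for some small $c$, which proves the first claim. Any thin arc that does not begin at the interface begins with $w\ge0$, so it is the last one of its dip.

Let $r_b$ be the lowest radius of the arc. Integrating away from that point in either time direction gives $w^2\ge\min\{c^2,2c(r-r_b)\}$. Since $r-r_b=o(1)$,

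$$\int\eta^j\,dt\le2\eta_b^j\int_0^\infty\frac{\exp(-js/\varepsilon)}{\sqrt{2cs}}\,ds=C\sqrt\varepsilon\,\eta_b^j .\qquad∎$$

*Proof of Theorem 3(a) and (c).* Only the first dip can have $\alpha\ge1$, because an exit at that energy never returns. A coast between two dips with $\alpha\ge\alpha_1>e^\star$ has an apoapsis

$$r_a=\frac{2}{1-\alpha}-r_p\ge\frac{2}{1-\alpha_1}-1-\delta>r^\star .$$

So at most $N$ dips begin with $\alpha\ge\alpha_1$.

Take a fixed band $[\alpha_1,\alpha_2]\subset(e^\star,\alpha_0]$ and $\eta_1=\theta/K(\alpha_1)$. By Lemma 2, the decrease in $\alpha$ on thin arcs is $O(N\sqrt\varepsilon)$, and it is $O(\sqrt\varepsilon)$ if $\alpha_1\ge1$. In the rest of the band $\eta\ge\eta_1$, and

$$dQ=\frac\lambda2\,\eta^{m-1}\frac{F(V)}{V^3}\,|d\alpha| . \tag{14}$$

Sum over a finite partition into bands and let $\varepsilon\to0$. Then refine the partition and let $\theta\to1$. This proves (a) and the second claim of (c).

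For the first claim of (c), use one band and $\eta_1=c'/(1+N\sqrt\varepsilon)$. For small fixed $c'$, thin arcs account for at most half of the band. Equation (14) then gives $Q\ge c\,\eta_1^{m-1}$. ∎

### B. Arrival Below Escape Speed

Part (b) requires resolving the individual dips. For $\alpha\ge\alpha_1$, introduce

$$y=K\eta,\qquad W=\frac{w}{\sqrt{\alpha\varepsilon}},\qquad d\tau=\sqrt{\alpha/\varepsilon}\,dt .$$

The bracket in Eq. (3) is at least $\min\{1,1+2Er\}\ge c$, so $r-r_p=O(w^2)$. Where $y$ and $W$ are bounded, $d\alpha/d\tau=O(\sqrt\varepsilon)$, and Eqs. (3) and (13) give

$$
\frac{d\ln y}{d\tau}=-W+o(1),\qquad \frac{dW}{d\tau}=1+uy+o(1),\qquad \ln x=\ln y+\frac{W^2}2+o(1). \tag{15}
$$

A further relation holds all the way to the interface. If $r_p\ge1-\delta$, then $f=o(1)$ by Eq. (2), and the second term in the bracket of Eq. (4) is $o(|\sin f|)$. Hence

$$d\ln\xi=-K\,(u+o(1))\,d\eta . \tag{16}$$

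Consider a monotone arc with bounded $\eta$ that starts with $r_p=1+O(\varepsilon)$. On such an arc, Eq. (16) itself keeps $r_p=1+O(\varepsilon)$, so it remains valid throughout.

The *limit system* is Eq. (15) without the error terms. A *limit dip* is a solution on $\tau\in\mathbb R$ with $y>0$ and $y\to0$ at both ends. Its *heat* is $\int y^m\,d\tau$. Since $d\ln x=-u\,dy$ and $y$ is monotone near both ends, $x$ has finite positive entry and exit values $x_-$ and $x_+$.

Lift up from the entry value $x$ gives $W^2=2U(y)$, and lift down to the exit value $z$ gives $W^2=2G(y)$. These curves meet at $y=\bar y$. Thus $q(x,z)$, when finite, is the heat of the limit dip that switches from lift up to lift down as it climbs through $\bar y$.

**Lemma 3.** *Consider dips of admissible trajectories along a sequence $\varepsilon\to0$. Suppose that at entry $\alpha\to\alpha_0$ and $x\to x_-\in(0,\infty)$, and that the heat loads are $O(\sqrt\varepsilon)$. Then each dip reduces $\alpha$ by $O(\sqrt\varepsilon)$ and ends with an exit. Along a subsequence, the exit values of $x$ converge to the exit value of a limit dip with entry value $x_-$. The heat of that limit dip is at most $\liminf\int y^m\,d\tau$.*

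*Proof.* Fix $\alpha_1\in(e^\star,\alpha_0)$ and a small $\eta_1$. While $\alpha\ge\alpha_1$, the heat bound shows that the time spent at $\eta\ge\eta_1$ and the integral of $\eta$ over that time are both $O(\sqrt\varepsilon)$. Lemma 2 bounds the rest of $\int\eta\,dt$. So $\alpha$ falls by $O(\sqrt\varepsilon)$ and does not reach $\alpha_1$, and the trajectory cannot end in this dip.

Place $\tau=0$ at the first zero of $w$, where $\eta=\xi$. By Eq. (16), $\ln\xi$ changes by at most $C\eta_1$ on the initial thin descent. For small $\eta_1$, the density at $\tau=0$ must therefore exceed $\eta_1$. By Lemma 2, the dip consists of a thin descent, a core interval on which $\eta\ge\eta_1$, and a thin climb.

Equation (13) gives $|\dot w|\le C(1+\eta)$. On the core, therefore, $w=O(\sqrt\varepsilon)$ and $r$ varies by $O(\varepsilon)$. So the core has bounded length in $\tau$, and $y$ and $W$ are bounded on it. Off the core $\dot w$ is bounded. Hence $(\ln y,W)$ is bounded and equicontinuous on every bounded $\tau$-interval, and the interface recedes to $\tau=\pm\infty$.

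Along a subsequence, $(y,W)$ converges locally uniformly and $u$ converges weak-\*. The limit solves the limit system, which is affine in $u$. On the two thin arcs $y\le C\eta_1$, and $\ln x$ changes by at most $C\eta_1+o(1)$, with $C$ independent of $\eta_1$. Since $\eta_1$ can be arbitrarily small, the limit is a limit dip with the stated entry and exit values. Fatou's lemma gives the heat inequality. ∎

**Lemma 4.** *A limit dip with $x_-\ge x$ has heat at least $q(x,\min\{x,x_+\})$.*

The proof is given in the Appendix.

*Proof of Theorem 3(b).* It suffices to consider a sequence along which $Q/\sqrt\varepsilon$ has a finite limit. Coasts preserve $\alpha$ and $x$, so Lemma 3 can be applied to each dip in turn. A diagonal subsequence yields limit dips with entry values $\tilde x_0=x_0,\tilde x_1,\dots$, where $\tilde x_{n+1}$ is the exit value of dip $n$.

Let $x_n=\min_{j\le n}\tilde x_j$. By Lemma 4, limit dip $n$ has heat at least $q(x_n,x_{n+1})$. On any fixed number of dips, $dQ=(B+o(1))\sqrt\varepsilon\,y^m\,d\tau$. Therefore

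$$\lim\frac{Q}{B\sqrt\varepsilon}\ge\sum_{n\ge0}q(x_n,x_{n+1})\ge\Phi(x_0).\qquad∎$$

## V. Skipping Guidance Attaining Both Bounds

The coincidence of the propellant and heat optima found in Ref. [4] persists asymptotically when skipping is allowed.

**Theorem 4.** *Suppose Assumptions 1–4 hold. Let $k=3+1/(m-1)$ and $\varepsilon^{-k-1}\le N\le\infty$. There is a family of admissible trajectories with at most $N$ passes such that*

$$
r_{p,f}=P_N+o(\sqrt\varepsilon),\qquad
Q=\begin{cases}I(1,\alpha_0)+o(1),&\alpha_0\ge1,\\[2pt] (B\Phi(x_0)+o(1))\sqrt\varepsilon,&\alpha_0<1.\end{cases}
$$

The construction has four phases. The first two use the fact that a limit dip with piecewise constant control, or its descent or climb, can be flown with error $o(1)$. Indeed, Eq. (16) carries $x$ between the interface and a small fixed value of $y$. Continuous dependence for Eq. (15) covers the remaining bounded $\tau$-interval. By Lemma 2, the thin ends contribute arbitrarily little to $\int y^m\,d\tau$, and the total loss of $\alpha$ is $O(\sqrt\varepsilon)$.

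### A. Phase 1: Capture

If $\alpha_0<1$, omit this phase and set $\bar\alpha=\alpha_0$. Otherwise, fix $\bar\alpha\in(e^\star,1)$.

First descend to level flight at some $y_1>1$. If $x_0>1$, take $y_1=x_0$. If not, take any $y_1$ with $1<y_1<x_0\exp(1)$, which Assumption 3 permits. The constant control $u=\ln(x_0/y_1)/y_1$ lies in $(-1/y_1,0]$. Under this control, $W^2/2=\ln(x_0/y)-uy$ has a negative derivative on $(0,y_1]$ and vanishes at $y_1$, as required.

Next choose a smooth function $y_g(\alpha)>1$ on $[\bar\alpha,\alpha_0]$ with $y_g(\alpha_0)=y_1$. Let $\zeta=\ln(y/y_g)$ and command $u=(\zeta-W-1)/y$. Equation (15) becomes

$$\frac{d\zeta}{d\tau}=-W+o(1),\qquad \frac{dW}{d\tau}=\zeta-W+o(1).$$

The linear part is exponentially stable, so $\zeta$ and $W$ remain $o(1)$ and $|u|<1$. When $\alpha=\bar\alpha$, command full lift up. The vehicle exits with $\alpha\to\bar\alpha$ and with $x$ tending to a finite positive limit.

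By Eq. (14), the heat load of this phase tends to the integral $I(\bar\alpha,\alpha_0)$ with an additional weight $y_g^{m-1}$. This is arbitrarily close to $I(1,\alpha_0)$ if $\bar\alpha$ is close to 1 and $y_g$ is close to 1 except near $\alpha_0$.

### B. Phase 2: Deep Dips

Starting from the current limiting value of $x$, choose a sequence whose sum in Eq. (12) is as close to the infimum as desired. Its terms tend to zero, as shown in the Appendix. Fly its first $n$ lift up–lift down dips, where $n$ is fixed and $x_n\le1/4$.

This phase costs $O(\sqrt\varepsilon)$ in both heat and energy. For $\alpha_0<1$, its heat load is $(B+o(1))\sqrt\varepsilon\sum_{j<n}q(x_j,x_{j+1})$.

### C. Phase 3: Switching at Periapsis

Command $u=-\operatorname{sgn}\gamma$ until the first apoapsis with $\xi\le\varepsilon^k$. Fix $\alpha_1\in(e^\star,\bar\alpha)$ with $K(\alpha_1)\le\frac32K(\bar\alpha)$. While $\alpha\ge\alpha_1$, Eq. (16) shows that $\xi$ does not increase. Since $\eta\le\xi$, each dip is a single thin arc for $\eta_1=1/(2K(\alpha_1))$.

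Let $\xi_j>\varepsilon^k$ be the entry value of dip $j$, and $\eta_j$ its peak density. At the lowest point $\xi=\eta_j$, so Eq. (16) gives $\ln(\xi_j/\eta_j)\le1/2$. Hence $\eta_j\ge0.6\,\xi_j$. The density at the interface is $o(\varepsilon^k)$, so over the whole dip

$$\ln\frac{\xi_j}{\xi_{j+1}}=2(K+o(1))\eta_j\ge\xi_j,\qquad\text{whence}\qquad\frac1{\xi_{j+1}}\ge\frac1{\xi_j}+1 .$$

There are thus at most $\varepsilon^{-k}$ dips, with $\sum\xi_j=O(\ln(1/\varepsilon))$ and $\sum\xi_j^m\le Cx_n^{m-1}$. By Lemma 2, $\alpha$ falls by $o(1)$ and never reaches $\alpha_1$. The heat load is at most $C\sqrt\varepsilon\,x_n^{m-1}$, with $C$ independent of $n$. The phase ends with $e=\bar\alpha+o(1)$ and $\varepsilon^k/2\le\xi\le\varepsilon^k$.

### D. Phase 4: Periapsis Raising and Targeting

Set

$$\hat r=\min\{r^\star-3\ell,\ 1+\varepsilon\ln(\varepsilon N),\ 1+\delta/3\}.$$

On each leg, command $u=-\operatorname{sgn}\gamma$ if the leg begins with $r_p<\hat r$, and $u=0$ otherwise. Stop at the first apoapsis with $r_a\le r^\star+\varepsilon^2$.

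Lemma 1 applies to every leg, by induction. Legs of the first kind raise $r_p$, and those of the second kind lower it by Eq. (4). Each change is $O(\xi)$, so $c/(\varepsilon N)\le\xi\le2\varepsilon^k$ and $r_p\le\min\{r^\star-2\ell,\,1+\delta/2\}$. Because $E$ and $r_p$ change by $O(\varepsilon^3)$ per leg, $r_a$ cannot cross the window $[r^\star,r^\star+\varepsilon^2]$ in one revolution. Hence $r_a\ge r^\star$ and $e\ge\ell/2$ throughout.

Since $\xi$ is bounded below for each $\varepsilon$, Eq. (8) shows that the phase ends, and the trajectory is admissible. Each leg reduces $e$ by at least $c\sqrt\varepsilon\,\xi$, so there are at most $C\sqrt\varepsilon N$ legs. The earlier phases use $O(\varepsilon N)$ passes, so the budget is met. By Eq. (14), the heat load of this phase is $O(\varepsilon^{k(m-1)})=o(\sqrt\varepsilon)$.

If some leg begins with $r_p\ge\hat r$, then $r_{p,f}\ge\hat r-O(\varepsilon^3)$. Otherwise Eq. (9) is an equality on every leg, and

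$$r_{p,f}=1+\lambda\sqrt{\frac{2\varepsilon}\pi}\left(\operatorname{arsinh}\sqrt{\bar\alpha}-\operatorname{arsinh}\sqrt{e^\star}+o(1)\right).$$

The fixed choices in Phases 1 and 2 can therefore bring both limiting costs arbitrarily close to the bounds of Theorems 2 and 3. Refining those choices sufficiently slowly as $\varepsilon\to0$ proves Theorem 4. ∎

## VI. Results

### A. Comparison with a Single Pass

Table 1 collects the leading terms. Its first row holds for every single-pass trajectory, so the comparison does not depend on the approximations of Ref. [4].

**Table 1. Leading-order performance under Assumptions 1–4.**

| Trajectory | $r_{p,f}-1$ | $Q$ for $\alpha_0<1$ | $Q$ for $\alpha_0\ge1$ |
|---|---|---|---|
| Any single pass | $\le o(\sqrt\varepsilon)$ | $\ge I(e^\star,\alpha_0)$ | $\ge I(e^\star,\alpha_0)$ |
| Optimal skipping | $\min\{r^\star-1,\ A\sqrt\varepsilon\}$ | $B\Phi(x_0)\sqrt\varepsilon$ | $I(1,\alpha_0)$ |

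Low targets exhibit a threshold. For $r^\star=1+\kappa\sqrt\varepsilon$ with fixed $\kappa>0$, Eq. (5) and Theorems 2 and 4 give

$$\inf\Delta V=\left(\tfrac14\max\{\kappa-A,0\}+o(1)\right)\sqrt\varepsilon .$$

A single pass needs at least $(\kappa/4-o(1))\sqrt\varepsilon$. Skipping thus removes the whole leading-order burn exactly when $\kappa\le A$. For arrival at or above escape speed, the threshold in dimensional form is

$$r^\star-R=\sqrt{\frac2\pi}\,\ln(1+\sqrt2)\,\frac LD\sqrt{RH}\approx0.703\,\frac LD\sqrt{RH}.$$

### B. Lunar Return

Consider the entry conditions of Ref. [4] on a nonrotating Earth: 11.05 to 11.06 km/s at 121.9 km, with $\gamma_0$ between $-6.5^\circ$ and $-5^\circ$ and a 200 km target. Take $\lambda=0.3$ and neglect drag above 200 km.

The initial periapsis altitude is below 73 km, and $g_{\min}>9.2$ m/s². Any trajectory that raises the periapsis has $E_0-E_f<31$ MJ/kg. Equation (6) limits the rise to 76 km, so the final burn exceeds 15 m/s. This holds for every density profile, bank history and number of passes.

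With $R=6440$ km and $H=7$ km, the leading-order rise $A\sqrt{RH}$ is about 40 km, which is worth about 12 m/s. This figure only indicates the scale. The asymptotic theorems give no error bound at a particular $\varepsilon$, and corrections of order $H$ are not negligible at Earth.

### C. Cost of Skipping

By Theorem 2, a periapsis rise of order $\sqrt\varepsilon$ requires at least $\exp(c/\sqrt\varepsilon)$ passes. By Theorem 3(c), a heat load of order $\sqrt\varepsilon$ requires at least $c\,\varepsilon^{-m/(2m-2)}$ passes.

Convective heating also grows. Let $Q_c=\int\eta^{1/2}V^3\,dt$. The flight with $\alpha\ge\alpha_1$, for fixed $\alpha_1\in(e^\star,\alpha_0)$, has $\int\eta\,dt\ge c$. Hölder's inequality then gives, for every admissible trajectory,

$$Q\,Q_c^{\,2(m-1)}\ge c .$$

For the trajectories of Theorem 4, $Q_c\to\infty$ at every arrival speed, because Phase 4 dissipates a fixed amount of energy at vanishing density.

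## VII. Conclusions

At a nonrotating planet with a thin exponential atmosphere, skipping improves on every single-pass aerocapture in both propellant and radiative heat load. Without intermediate burns, both improvements have sharp asymptotic limits. The periapsis can rise by $A\sqrt{RH}$, up to the target radius. The radiative load can be reduced to its part above escape speed or, for slower arrivals, to a positive multiple of $\sqrt{H/R}$. One family of trajectories, built on repeated lift up–lift down passes, attains both limits.

The lower bounds remain valid under bank rate and acceleration limits, since these only restrict the controls. The construction assumes instantaneous switches and a lift-to-drag ratio that persists in rarefied flow. It also ignores the third-body perturbations of long coasts. Its purpose is to establish the limits, and its duration and convective load make it unsuitable as a flight plan.

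## Appendix

This appendix proves Lemma 4 and the properties of $\Phi$ used above.

*Proof of Lemma 4.* Let $z=\min\{x,x_+\}$, and use $s=\int_{-\infty}^\tau y\,d\tau$ as the independent variable. Then

$$\frac{dy}{ds}=-W,\qquad \frac{d^2y}{ds^2}=-\frac1y-u,$$

and the heat is $\int y^{m-1}ds$. Let $y_\uparrow(s)$, $0\le s\le S$, be the full lift up dip with entry value $x$.

On the first descent of $y$, the relation $d\ln x=-u\,dy$ gives $W^2\ge2U(y)$. So $\psi=y-y_\uparrow\ge0$ for small $s$. Moreover,

$$\frac{d^2\psi}{ds^2}\ge\frac{\psi}{y\,y_\uparrow}.$$

Near $s=0$, $\psi$ is thus convex and nonnegative, with $\psi(0)=0$, and hence nondecreasing. The differential inequality then keeps $\psi$ and $d\psi/ds$ nonnegative. Therefore $y\ge y_\uparrow$ on $[0,S]$. This settles the case $z=x$.

Now let $z=x_+<x$, and put $J=W^2/2+\ln y-y$. Since $dJ/d\tau=yW(1+u)$, $J$ is nondecreasing on every climb. It tends to $\ln z$ on the last climb, so $W^2\le2G(y)$ there. Two cases arise.

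- **Case $z>\exp(-1)$.** Then $G>0$ everywhere. Any earlier climb ends with $W=0$, where $J\le-1<\ln z$. So $W^2\le2G(y)$ on all climbs.
- **Case $z\le\exp(-1)$.** Let the last climb start at level $y_*$. Then $G>0$ on $(0,y_*)$, while $G(1)\le0$, so $y_*\le1$. If $y_*=1$, then $J$ is constant and $u=-1$ on that climb, so the solution never leaves the equilibrium $(y,W)=(1,0)$. Hence $y_*<1$. Since $dW/d\tau>0$ for $y<1$, there is no earlier climb, and $y_*=\max y\ge Y$.

In both cases $W^2\le2G(y)$ on all climbs, and $G>0$ on $(0,Y)$. Also $G(Y)=2(Y-\bar y)\ge0$, so Eq. (11) applies.

Let $s_1$ be the point at which $y_\uparrow$ climbs through $\bar y$. Since $y\ge y_\uparrow$, the heat on $[0,s_1]$ is at least the first term of Eq. (11). At $s_1$ one has $y\ge\bar y$, so the dip must afterwards climb through every level in $(0,\bar y)$ with $W\le\sqrt{2G}$. This costs at least the second term. ∎

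*Properties of $\Phi$.* Every $q(x,z)$ is at least the heat of the lift up descent, which is a positive continuous function of $x$. Hence $\Phi>0$, and any sequence with a finite sum in Eq. (12) tends to zero.

To obtain a finite sum, first pass from any $x>1/2$ to $z=1/2$. This has finite cost because $1/2>\exp(-1)$. For $x\le1/2$, switch at the lowest point, so that $\bar y=Y\le x$ and $z=x\exp(-2Y)$. Then

$$\frac1z\ge\frac1x+2\exp(-Y)\ge\frac1x+1 .$$

Both $U$ and $G$ are at least $\frac12\ln(Y/y)$ on $(0,Y)$, so $q(x,z)\le Cx^m$. The resulting sequence has $x_n=O(1/n)$, and its sum converges because $m>1$. Thus $\Phi<\infty$. ∎
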